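# Learning Mixtures of Gaussians from a Stream at Optimal Separation in Linear Space

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider estimating the centers of a mixture of $k$ spherical Gaussians in $\mathbb R^d$ from one pass over $N$ points. Raghunathan, Krishnaswamy and Jain gave an algorithm with $O(dk\log k)$ memory for centers that are $\Omega((k\log k)^{1/4})$ standard deviations apart. Its error bound does not tend to zero. Later batch algorithms tolerate much smaller separation, but they store moment tensors, or compressions of them, that can be far larger than the $dk$ numbers being estimated.

We show that $O(dk)$ words of memory and $O(dk)$ operations per point suffice at the optimal separation $\Omega(\sqrt{\log k})$. The expected squared error is within a factor $1+1/k$ of the Cramér–Rao bound for *labeled* data, plus a term that decays faster than every power of $N$. The guarantee holds once $N\ge k^{O(1)}d\log^4(2d)+k^{O(\log\log k)}$. This threshold becomes polynomial if the separation is $k^{\Omega(1)}$ or if $d=\Omega(k^2\log\log k)$.

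Our main tool maps a single sample to within $O(\sqrt{\log k})$ standard deviations of its own center. It uses moments of order $\Theta(\log k)$, but recomputes their compressions from the stream instead of storing them.

## 1 Introduction

A streaming algorithm for a mixture of $k$ Gaussians in $\mathbb R^d$ needs $dk$ words just to hold its answer. We ask how close together the centers can be if the algorithm is allowed only a constant multiple of that space.

Let $\sigma^2$ be the variance of the components and $C\sigma$ the smallest distance between centers. For equal weights, Raghunathan, Krishnaswamy and Jain [15] combine streaming PCA, distance-based clustering and Lloyd updates. Their main theorem assumes $C=\Omega((k\log k)^{1/4})$ and $N=\Omega(k^3d^3\log d)$. It bounds the total squared error by

$$\frac{\max_i\|\mu_i\|^2}{N^{\Omega(1)}}+O(k^3)\,\sigma^2\left(\frac{d\log N}{N}+e^{-C^2/8}(C^2+k)\right).$$

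The exponent $1/4$ is the limit of clustering by pairwise distances after PCA [17]. Batch algorithms have since passed this limit by using higher moments. As far as we know, no comparable guarantee has been given for an efficient algorithm whose memory is nearly linear in $dk$ for all $d$ and $k$.

**Our Results.** We give a one-pass algorithm with $O(dk)$ memory for $C=\Omega(\sqrt{\log k})$. At smaller orders of separation, polynomially many samples do not suffice even with unlimited time and memory [16]. For equal weights the comparison is as follows.

| | Theorem 1 of [15] | This paper |
|---|---|---|
| Separation $C$ | $\Omega((k\log k)^{1/4})$ | $\Omega(\sqrt{\log k})$ |
| Memory | $O(dk\log k)$ | $O(dk)$ |
| Variance term | $O(k^3\sigma^2d\log N/N)$ | $(1+1/k)\,k^2\sigma^2d/N$ |
| Non-vanishing term | present | none |
| Required $N$ | $O(k^3d^3\log d)$ | $k^{O(1)}d\log^4(2d)+k^{O(\log\log k)}$ |

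The last row improves the dependence on $d$ and worsens the dependence on $k$. Theorem 1 gives a tradeoff in which the required $N$ is polynomial at separation $k^{\alpha}$, for every fixed $\alpha>0$.

**Technical Challenges.** The known way to use moments of order $t\approx\log k$ efficiently is to learn linear maps that compress tensor powers of the centers to about $k$ dimensions [13, 4]. One such map has at least $k^2\min(d,k)$ entries, so in general we cannot store it.

We arrange the maps in a binary tree of depth $\log_2t$. Whenever a map is needed, we apply it by an iteration on vectors of length $O(k)$, driven by fresh points. Each level of recursion multiplies the cost by $k^{O(1)}$. Two obstacles remain.

First, the accuracy required of a recursive call must not increase with its depth. We therefore define each map from the exact output distribution of the noisy routine one level below. One polynomial accuracy then serves all levels.

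Second, distances between centers may span many scales, and their $t$-th powers cannot all be handled at polynomial accuracy. We clip large features and show that a distant center is detected at a lower level, before clipping affects it.

**Related Work.** The $k^{1/4}$ barrier was broken in the batch setting in [8, 10, 5], at quasi-polynomial cost when $C=\Theta(\sqrt{\log k})$. The closest work to ours is that of Liu and Li [13]. They introduced recursive low-rank compression of moments, together with a test of whether two samples share a component, and obtained polynomial time at separation $(\log k)^{1/2+\alpha}$. We use both ideas. Diakonikolas and Kane [4] reached $\sqrt{\log k}$ when all distances between centers are comparable. Do and Dao [6] use independent views of a sample, a pair test and low-rank moments to cover arbitrary centers to logarithmic squared radius in polynomial time. These papers optimize time and samples. Our contribution is to carry out such a computation in linear space.

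Given a warm start, consistent estimation at separation $\sqrt{\log k}$ is known [16, 11], and the sample-splitting EM of Kwon and Caramanis [11] can be run on a stream. Our update phase is of this kind. We analyze it again to obtain the sharp constant in expectation. For non-spherical components, Pensia et al. [14] prove superlinear memory lower bounds.

We also borrow Gaussian data fission [12], multi-view moment identities [2], tree-shaped tensor sketches [1], sign matrices with limited independence [3], the noisy power method [7], and the smallest-eigenvalue estimate of $\sigma^2$ [9].

**Paper Outline.** Section 2 fixes the model and Section 3 states the results. Section 4 analyzes the updates. Section 5 reduces initialization to denoising one point, which Section 6 carries out. The appendices contain the deferred proofs.

## 2 Setup and Notation

The stream consists of $N$ independent points from

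$$\sum_{i=1}^kw_i\,\mathcal N(\mu_i,\sigma^2I_d),\qquad k\ge2,\quad w_i\ge k^{-2}.\tag{1}$$

The *label* of a point is the component that generated it. The algorithm knows $k,d,N$, but not the centers or weights. It is given $\sigma$ only when $d<k$.

Memory is counted in real words, as in [15]. Arithmetic, elementary functions and Gaussian draws have unit cost, and an eigenvalue of a $k\times k$ symmetric matrix costs $k^{O(1)}$. We never pack several numbers into one word, and we do not analyze rounding.

All implicit constants are absolute. Since $k\ge2$, any constant is $k^{O(1)}$. Matrix norms are operator norms, and a *contraction* has norm at most one. In proofs we choose units with $\sigma=1$. Auxiliary symbols are local to a section and its appendix.

**Center Separation.** Put $C_{ij}=\|\mu_i-\mu_j\|/\sigma$, $C=\min_{i\ne j}C_{ij}$ and $D=\max_{i,j}\|\mu_i-\mu_j\|$. No upper bound on $D$ is assumed.

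**Degree.** The algorithm has a parameter $t=2^L$ with $2\le t\le2\log_2k$. We repeatedly use

$$2^t\le k^2,\qquad t\,k^{2/t}\ge2e\log k.\tag{2}$$

**Views.** One point can be split into independent, noisier points with the same label. We call them *views*.

**Lemma 1** (cf. [12]). *Let $x\sim\mathcal N(\mu,I)$ with $\mu$ unknown, and let $\sum_{a=1}^q\tau_a^{-2}\le1$. From $x$ one can generate independent $y_a\sim\mathcal N(\mu,\tau_a^2I)$, using space proportional to the output.*

*Proof.* Let $b=(1/\tau_a)_a$ and $\gamma=1/(1+\sqrt{1-\|b\|^2})$, so that $(I-\gamma bb^\top)^2=I-bb^\top$. To the $q$ copies of each coordinate of $x$, add $\operatorname{diag}(\tau)(I-\gamma bb^\top)g$ with a fresh $g\sim\mathcal N(0,I_q)$. The added vector has covariance $\operatorname{diag}(\tau^2)-\mathbf 1\mathbf 1^\top$, so the sum has covariance $\operatorname{diag}(\tau^2)$. ∎

## 3 Algorithm and Main Result

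The algorithm finds rough centers and improves them by EM steps on short batches. It spends almost the whole stream on one final EM step. The quantity $N_0=N_0(k,d,t)$ is specified in Section 5.

> **Algorithm 1: StreamMixture$(N,t)$**
>
> 1. Set $\epsilon=k^{-8}$, $u=\sqrt{N/N_0}+6\log N$ and $M=\lceil\log_2N\rceil$.
> 2. If $d<k$, set $\hat\sigma=\sigma$. Otherwise let $\hat\sigma^2$ be the smallest eigenvalue of the sample covariance of the first $k$ coordinates of $\lfloor\epsilon N\rfloor$ points.
> 3. Obtain $\hat\mu_1,\dots,\hat\mu_k$ by voting among runs of Seed (Section 5). Set $a_i=-\log k$ and $\beta=\hat\sigma^{-2}$.
> 4. For $h=1,\dots,M+1$, read a batch of $n_h$ points. Here $n_h=\lfloor\epsilon N/(M+1-h)^2\rfloor$ for $h\le M$, and the last batch is the rest of the stream. During a batch use
> $$r_i(x)=\frac{\exp(a_i-\beta\|x-\hat\mu_i\|^2/2)}{\sum_l\exp(a_l-\beta\|x-\hat\mu_l\|^2/2)}.$$
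> At its end set $\hat\mu_i\leftarrow\sum_xr_i(x)x\big/\sum_xr_i(x)$ and $a_i\leftarrow\log\big(\sum_xr_i(x)/n_h\big)$.
> 5. Output $\hat\mu_1,\dots,\hat\mu_k$.

**Theorem 1.** *There is an absolute constant $c$, and a threshold*

$$N_0\le k^{O(1)}d\log^4(2d)+k^{O(\log t)},$$

*with the following property. If the stream follows (1), $C\ge c\sqrt t\,k^{c/t}$ and $N\ge N_0$, then Algorithm 1 satisfies*

$$\mathbb E\Big[\min_\pi\sum_i\|\hat\mu_{\pi(i)}-\mu_i\|^2\Big]\le\underbrace{\frac{D^2}{N^4}\,e^{-\sqrt{N/N_0}}}_{\text{bias}}+\underbrace{\Big(1+\frac1k\Big)\sum_i\frac{\sigma^2d}{w_iN}}_{\text{variance}},\tag{3}$$

*where $\pi$ ranges over permutations. The algorithm makes one pass, stores $O(dk)$ words, and performs $O(dk)$ operations per point. If $d\ge k^2\log_2t$, the term $k^{O(\log t)}$ can be omitted.*

The sum $\sum_i\sigma^2d/(w_iN)$ is the Cramér–Rao bound when the labels are revealed. For equal weights it is $k^2\sigma^2d/N$.

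**Remarks.** Two choices of $t$ give the results announced above.

- The largest admissible $t$ exceeds $\log_2k$, so $k^{c/t}\le2^c$. The condition becomes $C=\Omega(\sqrt{\log k})$, and the second term of $N_0$ is $k^{O(\log\log k)}$.
- For fixed $\alpha\in(0,1)$, take the smallest admissible $t\ge c/\alpha$, or the largest admissible $t$ if there is none. Then $C=\Omega_\alpha(k^\alpha)$ suffices, and the second term is $k^{O(\log(2/\alpha))}$.

**Time, space, and sample complexity.** Step 4 keeps only running sums, so it needs $O(dk)$ space and $O(dk)$ time per point. When initialization needs a longer computation, it discards arriving points until it has finished. Discarded points count toward $N$. Our exponents of $k$ are very large, so the bound on $N_0$ improves on that of [15] only when $d$ is a sufficiently large power of $k$.

**Analysis Overview.** Let $\mathcal I_0$ be the event that, after Step 3 and a relabeling, $\beta\sigma^2\in[1/2,2]$ and $\max_i\|\hat\mu_i-\mu_i\|\le C\sigma/20$. By (2), Theorem 1 follows from the next two statements.

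**Theorem 2 (Streaming Update).** *There is an absolute constant $c_1$ such that (3) holds whenever $C\ge c_1\sqrt{\log k}$, $N\ge k^{c_1}du^2$, Steps 2–3 consume at most $2\epsilon N$ points, and*

$$\Pr[\mathcal I_0]\ge1-2e^{-u},\qquad\mathbb E\big[(\beta\sigma^2-1)^2\mathbf 1_{\mathcal I_0}\big]=O\big(k/(\epsilon N)\big).\tag{4}$$

**Theorem 3 (Initialization).** *The constant $c$ and the threshold $N_0$ in Theorem 1 can be chosen so that its hypotheses imply (4) and $N\ge k^{c_1}du^2$. Moreover, Steps 2–3 consume at most $2\epsilon N$ points, with $O(dk)$ words and $O(dk)$ operations per point.*

## 4 Streaming Update Analysis

Write $\theta=(\hat\mu_1,\dots,\hat\mu_k,a_1,\dots,a_k,\beta)$, and let

$$e(\theta)=\max_i\max\big\{\|\hat\mu_i-\mu_i\|,\ |a_i-\log w_i|,\ |\beta-1|\big\}.$$

**Definition 1.** The parameter $\theta$ is *close* if $\beta\in[1/2,2]$ and, for all $i$, $\|\hat\mu_i-\mu_i\|\le C/20$ and $|a_i-\log w_i|\le\log k$.

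On $\mathcal I_0$ the initial parameter is close. Every close parameter has $e(\theta)\le C^2$.

### 4.1 Error Reduction in One Batch

Put $Y_i=r_i(x)(x-\mu_i)$. The following lemma is proved in Appendix A.

**Lemma 2.** *Let $C\ge c_1\sqrt{\log k}$. There is $\kappa=e^{-\Omega(C^2)}$ such that, for every close $\theta$ and every $i$:*

*(a) $|\mathbb Er_i-w_i|\le\kappa e(\theta)$ and $\|\mathbb EY_i\|\le\kappa e(\theta)$;*

*(b) $\mathbb E\|Y_i\|^2\le(w_i+\kappa e(\theta))d$;*

*(c) $\langle v,Y_i\rangle$ has sub-Gaussian norm $O(1)$ for each unit vector $v$.*

By increasing $c_1$ we can make $\kappa C^2$ smaller than any fixed inverse power of $k$. In particular, we assume $\kappa C^2\le k^{-40}$.

Use bars for averages over a batch of size $n$, and set

$$\xi=\max_i\max\big\{|\bar r_i-\mathbb Er_i|,\ \|\bar Y_i-\mathbb EY_i\|\big\}.$$

Call the batch *good* if $\xi\le k^{-40}$.

**Lemma 3.** *Let $\theta$ be close and $n\ge k^{c_2}(d+u)$, where $c_2$ is a large constant. Then $\mathbb E\xi^2\le3kd/n$, and the batch is good with probability at least $1-e^{-u}$. After a good batch, $\bar r_i\ge(1-2k^{-38})w_i$, the new parameter $\theta'$ is close, and*

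$$e(\theta')\le\min\big\{1,\ \tfrac12e(\theta)+|\beta-1|+2k^2\xi\big\}.$$

*Proof.* Summing variances and using Lemma 2(b) bounds $\mathbb E\xi^2$. Lemma 2(c), a $1/2$-net of the sphere and Hoeffding's inequality give $\xi=O(\sqrt{(d+u+\log k)/n})$ with probability $1-e^{-u}$.

On a good batch, both $|\bar r_i-w_i|$ and $\|\bar Y_i\|$ are at most $\kappa e(\theta)+\xi\le2k^{-40}$. The updates satisfy $\hat\mu_i'-\mu_i=\bar Y_i/\bar r_i$ and $a_i'=\log\bar r_i$. Hence the new center errors and log-weight errors are at most $2k^2(\kappa e(\theta)+\xi)\le4k^{-38}$. The claims follow, since $\beta$ is unchanged. ∎

### 4.2 Staying Close and Summing the Errors

*Proof of Theorem 2.* Every batch has $n_h\ge\epsilon N/(2M^2)$. Since $M\le u\le\sqrt N$ and $N\ge k^{c_1}du^2$, we get $n_h\ge k^{c_1-9}d$ and $n_h/u=\Omega(\epsilon N^{1/4})$. So Lemma 3 applies to all batches if $c_1$ is large.

Let $\theta^h$ be the parameter after $h$ batches. Let $\mathcal I_h$ be the event that $\mathcal I_0$ holds and these batches are good, and put $E_h=(\mathbb E[e(\theta^h)^2\mathbf 1_{\mathcal I_h}])^{1/2}$. Lemma 3 and (4) give $E_1\le1$ and

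$$E_h\le\tfrac12E_{h-1}+O\Big(\sqrt{k/(\epsilon N)}\Big)+2k^2\sqrt{3kd/n_h}.$$

Since $2^{-M}\le1/N$ and $\sum_l(l+1)2^{-l}<\infty$, this yields $E_M^2=O(k^{13}d/N)$. Thus $\kappa^2E_M^2\le k^{-20}d/N$ for large $c_1$.

The last batch has at least $(1-4\epsilon)N$ points. Condition on $\theta^M$ and split the second moment of $\bar Y_i$ into variance and squared mean. Lemmas 2 and 3 give

$$\mathbb E\big[\|\hat\mu_i-\mu_i\|^2\mathbf 1_{\mathcal I_{M+1}}\big]\le\frac{(w_i+k^{-40})d/n_{M+1}+\kappa^2E_M^2}{(1-2k^{-38})^2w_i^2}\le\Big(1+\frac1{2k}\Big)\frac d{w_iN}.$$

The complement of $\mathcal I_{M+1}$ has probability $P\le(M+3)e^{-u}\le N^{-5}e^{-\sqrt{N/N_0}}$. Each output is always a convex combination of stream points. Its distance from any center is therefore at most $D+Z$, where $Z$ is the largest norm of a noise vector in the stream. Since $\mathbb EZ^4\le3Nd^2$, the complement contributes at most

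$$2kD^2P+2k\sqrt{3Nd^2P}\le\frac{D^2}{N^4}e^{-\sqrt{N/N_0}}+\frac{4kd}{N^2}.$$

The last term is at most $\frac1{2k}\sum_id/(w_iN)$, because $\sum_i1/w_i\ge k^2$ and $N\ge8$. ∎

## 5 Initialization in Linear Space

Initialization has two ingredients. The first reduces the dimension at a cost independent of the size of the centers. It is proved in Appendix B.

**Lemma 4.** *Suppose $|\hat\sigma^2/\sigma^2-1|\le10^{-4}k^{-3}$, and put $p=\min(d,2k)$. With probability at least $0.98$, one can find $U\in\mathbb R^{d\times p}$ with orthonormal columns such that $\|(I-UU^\top)\mu_i\|\le\sigma$ for all $i$. This takes $k^{O(1)}d\log^2(2d)$ points, $O(dk)$ words, and $O(dk)$ operations per point.*

The second is our main technical result, proved in Section 6. It assumes no separation.

**Theorem 4 (Denoising).** *Consider a stream of the form (1) in dimension $p\le2k$, with known $\sigma$. There are a radius $R_\star$ with $18\sqrt{\log k}\le R_\star\le\sqrt t\,k^{O(1/t)}$ and a procedure Denoise with the following guarantee. Given $x\sim\mathcal N(\mu_i,\sigma^2I)$, independent of the stream and with $i$ unknown,*

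$$\Pr\big[\|\mathrm{Denoise}(x)-\mu_i\|\le R_\star\sigma\big]\ge1-k^{-18}.$$

*The procedure uses $O(pk)$ words and $k^{O(\log t)}$ points and operations. A variant uses $O(k^3\log t)$ words and $k^{O(1)}$ points and operations.*

We use the variant when $d\ge k^2\log_2t$, since it then fits in $O(dk)$ words.

> **Algorithm 2: Seed**
>
> 1. Compute $U$ by Lemma 4.
> 2. Repeat $k^6$ times. Read $x$ and compute $z=\mathrm{Denoise}(U^\top x)$ on the projected stream, using $\hat\sigma$ in place of $\sigma$. Keep $z$ if fewer than $k$ points have been kept and all of them are farther than $2R_\star\hat\sigma$ from $z$.
> 3. Return the vectors $Uz$ for the kept points, padded arbitrarily to a list of length $k$.

**Voting.** Put $r=2R_\star\hat\sigma$ and $q=\lceil10u\rceil$. Two lists *agree* if their Hausdorff distance is at most $2r$. Step 3 of Algorithm 1 draws a candidate from Seed and compares it with $q$ fresh runs, one at a time. It accepts the candidate if more than half agree. It tries up to $q$ candidates and keeps the last if none is accepted. Only two lists are held at any time.

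*Proof of Theorem 3.* Choose $c$ so that $C\ge140R_\star$. Let $N_2$ be the number of points that Step 2 of Seed actually uses, and put $\epsilon_0=10^{-4}k^{-3}/N_2$.

*The threshold.* Let $N_1\ge\max(d,\epsilon_0^{-2})$ bound the points consumed, including discarded ones, by one run of Seed, one comparison of lists and one eigenvalue computation. We can take

$$N_1=k^{O(1)}d\log^2(2d)+k^{O(\log t)},$$

without the last term when the variant is used. Define $N_0=k^{c_3}N_1\log^2N_1$ for a large constant $c_3$. The bound on $N_0$ in Theorem 1 follows from $\log^2N_1\le k^{O(1)}\log^2(2d)$ and the inequality $ab\le a^2+b^2$.

For $N\ge N_0$ we have $u\le19\sqrt{N/N_0}\log N_0$. Also $\log N_0\le(c_3+3)\log N_1$. For large $c_3$ it follows that

$$N\ge k^{c_3/2}N_1u^2.\tag{5}$$

This gives $N\ge k^{c_1}du^2$. It also shows that the eigenvalue computation and the at most $q(q+1)$ runs of Seed consume at most $\epsilon N$ points.

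*The variance.* Suppose $d\ge k$, and put $n=\lfloor\epsilon N\rfloor$. Condition on the labels, of which $k'\le k$ are distinct. The sample covariance is the sum of a positive semidefinite between-component matrix of rank at most $k-1$ and a within-component matrix $W$. So $\hat\sigma^2$ lies between the extreme eigenvalues of $W$.

The matrix $nW$ is distributed as $G^\top G$, where $G$ is an $(n-k')\times k$ standard Gaussian matrix. With probability at least $1-2e^{-x^2/2}$, all singular values of $G$ are within $\sqrt k+x$ of $\sqrt{n-k'}$ [18, Corollary 5.35]. Hence

$$\Pr\big[|\hat\sigma-1|>(2\sqrt k+x)/\sqrt n\big]\le2e^{-x^2/2}.$$

Since $|\beta-1|\le5|\hat\sigma-1|$ on $\mathcal I_0$, this proves the second part of (4). By (5) it also gives $|\hat\sigma^2-1|\le\epsilon_0$ with probability at least $1-e^{-u}$. Condition on such a $\hat\sigma$. This step needs $O(k^2)=O(dk)$ words and operations per point. When $d<k$, both claims about $\hat\sigma$ are trivial.

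*One run of Seed.* Condition on $U$ satisfying Lemma 4. The projected centers are at least $C-2>4R_\star\hat\sigma$ apart.

First suppose that the projected stream has variance exactly $\hat\sigma^2$. Except with probability $k^{-12}+ke^{-k^4}$, all $k^6$ calls succeed and every label occurs among their inputs. Exactly one point per component is then kept, and its lift is within $R_\star\hat\sigma+1\le r$ of its center.

The Kullback–Leibler divergence between this ideal stream and the actual one is at most $p\epsilon_0^2$ per point. By Pinsker's inequality, the total variation distance over $N_2$ points is at most $\sqrt{kN_2}\,\epsilon_0\le10^{-4}$. So, with probability at least $0.9$, a run is within Hausdorff distance $r$ of the centers. Call such a run successful.

*The vote.* The runs are independent given $\hat\sigma$. By Hoeffding's inequality, except with probability $(q+1)e^{-0.32q}\le e^{-u}$, some candidate is successful and every comparison group has a successful majority. Then a candidate is accepted, and it agrees with a successful run. Its Hausdorff distance from the centers is at most $3r\le C/20$. The balls of radius $C/20$ about the centers are disjoint, so each contains exactly one of its $k$ entries. Thus $\mathcal I_0$ holds. ∎

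## 6 Denoising a Single Point

Denoise proceeds in rounds. A round starts from a point $z$ with $\|z-\mu_i\|\le R$, where $R\ge2R_\star$, and returns a point within $R/2$ of $\mu_i$.

Fix a large integer constant $c_0$, and set

$$m=c_0k,\qquad\eta=k^{-70},\qquad H=4m\,2^{10t}\eta^{-3},\qquad B=8H^{1/t},\qquad R_\star=B\sqrt t,$$

$$\rho=\frac{80^{-t}}{16tH},\qquad T=\frac{8m2^tH^2}\rho,\qquad\zeta=\frac\rho{8tT},\qquad n=\Big\lceil\Big(\frac{2mk^2T^4}{\rho^2}\Big)^4\Big\rceil,\qquad n'=\Big\lceil\frac{4(n+1)^5}{\zeta^3}\Big\rceil.$$

By (2), all these numbers and their reciprocals are at most $k^{O(1)}$, and $R_\star$ has the size claimed in Theorem 4. Also $t\zeta\le\eta$ and $2t\zeta\le10^{-t}/4$.

Within a round we change coordinates by $x\mapsto(x-z)/R$. The centers become $\nu_j=(\mu_j-z)/R$, with $\|\nu_i\|\le1$. A *view* with label $j$ now means a draw from $\mathcal N(\nu_j,B^{-2}I)$. Since $R^2/B^2\ge4t$, Lemma 1 provides up to $2t$ such views from each stream point.

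### 6.1 Compressing Tensor Powers Without Storing the Maps

At the start of a round, draw independent matrices $S_0,\dots,S_{L-1}\in\mathbb R^{m\times m^2}$. The entries of each are $200k$-wise independent uniform signs, multiplied by $m^{-3/2}$. Each matrix is stored in $O(k)$ words, as a random polynomial of degree less than $200k$ over a binary field of size $\Theta(m^3)$. The next lemma is standard (cf. [3]) and is proved in Appendix C.

**Lemma 5.** *Each $S_\ell$ is a contraction. For any fixed subspace $V$ of dimension at most $k$, with probability at least $1-k^{-97}$ we have $\|S_\ell v\|\ge\|v\|/(2m)$ for all $v\in V$.*

We now define a randomized routine $\mathrm{Eval}_\ell$ that maps $s=2^\ell$ vectors of $\mathbb R^p$ to one vector of $\mathbb R^m$. The routine $\mathrm{Eval}_0$ pads its input with zeros. Put $\operatorname{clip}(f)=f\,\mathbf 1[\|f\|\le T]$ and $\gamma_a=\binom{2a}a4^{-a}$.

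> **Algorithm 3: Draw$_\ell$ and Eval$_{\ell+1}$**
>
> **Draw$_\ell$.** Read a fresh point and split it into four groups of $s$ views. Apply $\mathrm{Eval}_\ell$ to each group and clip the results, obtaining $f_1,\dots,f_4$. These four vectors represent the matrix
> $$X=T^{-4}\,S_\ell(f_1\otimes f_2)\,(f_3\otimes f_4)^\top.$$
>
> **Eval$_{\ell+1}(y_1,\dots,y_{2s})$.**
>
> 1. Compute $b=\mathrm{Eval}_\ell(y_1,\dots,y_s)$ and $b'=\mathrm{Eval}_\ell(y_{s+1},\dots,y_{2s})$.
> 2. Set $v_0=\hat G(b\otimes b')$, where $\hat G$ is the average of $n'$ fresh outputs $X$ of $\mathrm{Draw}_\ell$.
> 3. For $a=1,\dots,n$, set $v_a=v_{a-1}-\hat K_av_{a-1}$, where $\hat K_a$ is the average of $XX'^\top$ over $n'$ fresh pairs of outputs of $\mathrm{Draw}_\ell$.
> 4. Return $\sum_{a=0}^n\gamma_av_a$.

No matrix, and no vector of length $m^2$, is ever formed. The averages are accumulated using

$$X(b\otimes b')=T^{-4}\langle f_3,b\rangle\langle f_4,b'\rangle\,S_\ell(f_1\otimes f_2),$$

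$$XX'^\top v=T^{-8}\langle f_3,f_3'\rangle\langle f_4,f_4'\rangle\,\langle S_\ell(f_1'\otimes f_2'),v\rangle\,S_\ell(f_1\otimes f_2).$$

Each coordinate of $S_\ell(f_1\otimes f_2)$ is computed as a double sum. Level $\ell$ of the recursion holds $O(m+p2^\ell)$ words, so the total space is $O(kL+pt)$.

If $W_\ell$ is the number of points read by $\mathrm{Eval}_\ell$, then $W_0=0$ and

$$W_{\ell+1}=2W_\ell+(2n+1)n'(1+4W_\ell).$$

Thus $W_L=k^{O(L)}$, and the operation count obeys the same bound.

**The ideal maps.** Condition on the sketches $S_\ell$. At level $\ell<L$, let $\psi_j$ be the expectation of $\operatorname{clip}(\mathrm{Eval}_\ell(y_1,\dots,y_s))$ for independent views with label $j$. This expectation includes all sampling noise inside the routine. Given the label, $f_1,\dots,f_4$ are independent with mean $\psi_j$. Therefore, exactly,

$$G:=\mathbb EX=T^{-4}S_\ell\Psi,\qquad\Psi=\sum_jw_j(\psi_j\otimes\psi_j)(\psi_j\otimes\psi_j)^\top.\tag{6}$$

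Since $\|X\|_F\le1$, the matrix $G$ is a contraction. Let $g(x)=\sum_{a=0}^n\gamma_a(1-x)^a$, the truncated binomial series of $x^{-1/2}$. Define

$$Q_\ell=g(GG^\top)G,\qquad A_0=\text{padding with zeros},\qquad A_{\ell+1}=Q_\ell(A_\ell\otimes A_\ell).$$

The range of $\Psi$ has dimension at most $k$ and depends only on $S_0,\dots,S_{\ell-1}$. So, except with probability $Lk^{-97}$, the conclusion of Lemma 5 holds for this range at every level. We then call the sketches *good*, and we assume this in Lemmas 6–8 and 10.

**Lemma 6.** *$Q_\ell$ is a contraction, and $P=I-Q_\ell^\top Q_\ell$ satisfies $\|P^{1/2}(\psi_j\otimes\psi_j)\|\le\rho$ for all $j$.*

*Proof.* For $0<x\le1$ we have $0\le x^{-1/2}-g(x)\le(1-x)^{n+1}/x$, because $0\le\gamma_a\le1$. Hence $h(x)=1-xg(x)^2$ lies in $[0,1]$, and

$$x\,h(x)\le2\sqrt x\,e^{-nx}\le n^{-1/2}.$$

Both facts also hold at $x=0$. Since $P=h(G^\top G)$, we get $0\preceq P\preceq I$ and $\|GP^{1/2}\|\le n^{-1/4}$. By (6) and goodness, $\|\Psi P^{1/2}\|\le2mT^4n^{-1/4}$. Finally,

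$$w_j\|P^{1/2}(\psi_j\otimes\psi_j)\|^2\le\|P^{1/2}\Psi P^{1/2}\|\le2mT^4n^{-1/4}\le k^{-2}\rho^2.\qquad∎$$

In particular, every $A_\ell$ is a contraction.

**Lemma 7.** *A call to $\mathrm{Eval}_\ell$ returns $\hat A_\ell(y_1\otimes\dots\otimes y_s)$, where $\hat A_\ell$ is a random matrix independent of the inputs. With probability at least $1-t\zeta$, we have $\|\hat A_\ell-A_\ell\|\le2t\zeta$.*

*Proof.* Steps 2–4 apply the matrix

$$\hat Q=\sum_{a=0}^n\gamma_a(I-\hat K_a)\cdots(I-\hat K_1)\hat G,$$

which does not depend on the inputs. Each of the $n+1$ averages is unbiased for $G$ or $GG^\top$, with mean squared Frobenius error at most $1/n'$. By Chebyshev's inequality, all are within $\zeta/(2(n+1)^2)$ of their means, except with probability $\zeta$. As $G$ and $I-GG^\top$ are contractions, expanding the products then gives $\|\hat Q-Q_\ell\|\le\zeta$.

The inputs pass through a binary tree of $s-1$ such matrices. If all of them are accurate, induction gives $\|\hat A_\ell-A_\ell\|\le(1+\zeta)^{s-1}-1\le2t\zeta$. ∎

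This proof needs no accuracy guarantee for the calls made inside Draw, because their errors are already part of the definition of $G$. This is why the cost per level stays $k^{O(1)}$.

If $A$ has $m$ rows and the $y_a\sim\mathcal N(\nu,\tau^2I)$ are independent, then

$$\mathbb E\|A(y_1\otimes\dots\otimes y_s)\|^2=\operatorname{tr}\big(A(\nu\nu^\top+\tau^2I)^{\otimes s}A^\top\big)\le m\|A\|^2(\|\nu\|^2+\tau^2)^s.\tag{7}$$

We use this to show that a center is preserved up to and including the first level at which its tensor power becomes large.

**Lemma 8.** *Let $\nu$ be one of the centers, with $\|\nu\|\ge1/8$, and put $\omega=\nu/\|\nu\|$. Let $s=2^\ell\le t$. If $\ell=0$ or $\|\nu\|^{s/2}\le H$, then*

$$\|(I-A_\ell^\top A_\ell)\,\omega^{\otimes s}\|\le10^{-t}/4.$$

*Proof.* Put $\lambda_l=1-\|A_l\omega^{\otimes2^l}\|^2$, so that $\lambda_0=0$. Fix $l<\ell$ and write $s'=2^l$. The hypothesis gives $\|\nu\|^{s'}\le H$. Let $\phi=A_l\nu^{\otimes s'}$, and let $\psi$ be the level-$l$ clipped mean for this center.

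We first show that $\|\psi-\phi\|\le\rho$. Condition on a matrix $\hat A_l$ that satisfies the bound of Lemma 7. The unclipped output then has mean within $2t\zeta H$ of $\phi$. By (7), its second moment is at most $4m2^tH^2$, so clipping moves the mean by at most $4m2^tH^2/T$. The remaining values of $\hat A_l$ contribute at most $t\zeta(T+H)$. Thus

$$\|\psi-\phi\|\le2t\zeta H+\frac{4m2^tH^2}T+t\zeta(T+H)\le\rho.$$

Since $\|\phi\|\le H$, we have $\|\psi\otimes\psi-\phi\otimes\phi\|\le3H\rho$. Lemma 6, at level $l$, gives $\|P^{1/2}(\phi\otimes\phi)\|\le4H\rho$. Consequently

$$\|A_{l+1}\nu^{\otimes2s'}\|^2=\|Q_l(\phi\otimes\phi)\|^2\ge\|\phi\|^4-16H^2\rho^2.$$

Dividing by $\|\nu\|^{4s'}\ge64^{-t}$ gives $\lambda_{l+1}\le2\lambda_l+16H^2\rho^2\,64^t$. Hence $\lambda_\ell\le16tH^2\rho^2\,64^t\le100^{-t}/16$. Since $0\preceq I-A_\ell^\top A_\ell\preceq I$, the square of the norm in the statement is at most $\lambda_\ell$. ∎

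### 6.2 Halving the Radius

A round receives $t$ fresh views $y_1,\dots,y_t$ of the point being denoised.

> **Algorithm 4: Halve$(y_1,\dots,y_t)$**
>
> 1. Draw the sketches $S_0,\dots,S_{L-1}$.
> 2. Repeat $k^{40}$ times. Read a point and split it into views $y_0',\dots,y_t'$. Accept it if, for every $\ell=0,\dots,L$ and $s=2^\ell$,
> $$\|\mathrm{Eval}_\ell(y_1'-y_1,\dots,y_s'-y_s)\|\le\vartheta_\ell:=2\sqrt{m/\eta}\,(\sqrt2/B)^s.$$
> 3. Return the average of $y_0'$ over the accepted points, or zero if there are none.

To reject distant centers we need a small-ball bound that does not depend on the variance. It is proved in Appendix C.

**Lemma 9.** *Let $F$ be a vector-valued multilinear map with $F(\delta,\dots,\delta)\ne0$. Let $x_1,\dots,x_s$ be independent Gaussian vectors with mean $\delta$. Then*

$$\Pr\big[\|F(x_1,\dots,x_s)\|\le\vartheta\big]\le3^s\sqrt{\vartheta/\|F(\delta,\dots,\delta)\|}.$$

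**Lemma 10.** *A tested point with label $i$ is rejected with probability at most $2t\eta$. A tested point with label $j$, where $\|\nu_j-\nu_i\|>1/4$, is accepted with probability at most $2\eta$. Both probabilities include the randomness of $y_1,\dots,y_t$.*

*Proof.* For label $j$, the inputs to Eval are independent $\mathcal N(\delta,2B^{-2}I)$ vectors, where $\delta=\nu_j-\nu_i$.

Suppose $j=i$. At each level, Lemma 7 gives $\|\hat A_\ell\|\le2$ except with probability $\eta$. In that case (7) and Markov's inequality show that the threshold is exceeded with probability at most $\eta$. There are $L+1\le t$ levels.

Now suppose $\|\delta\|>1/4$. Let $\nu$ be the longer of $\nu_i,\nu_j$, and put $\omega=\nu/\|\nu\|$. Since $\|\nu_i\|\le1$,

$$\tfrac18\le\|\nu\|\le1+\|\delta\|\le5\|\delta\|.$$

The identity $2\langle a-b,a\rangle=\|a-b\|^2+\|a\|^2-\|b\|^2$ gives $|\langle\delta,\nu\rangle|\ge\|\delta\|^2/2$. Hence $|\langle\delta,\omega\rangle|\ge\|\delta\|/10$.

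Let $\ell\le L$ be the first level with $\|\nu\|^{2^\ell}>H$, or $L$ if there is none, and put $s=2^\ell$. In both cases Lemma 8 applies and $(B\|\nu\|)^s\ge H$. Since $\|A_\ell\omega^{\otimes s}\|\le1$,

$$\|A_\ell\delta^{\otimes s}\|\ge|\langle\delta^{\otimes s},A_\ell^\top A_\ell\omega^{\otimes s}\rangle|\ge\big(10^{-s}-10^{-t}/4\big)\|\delta\|^s.$$

By Lemma 7, except with probability $\eta$,

$$\|\hat A_\ell\delta^{\otimes s}\|\ge\tfrac12(\|\delta\|/10)^s\ge\tfrac12(\|\nu\|/50)^s.$$

Condition on such an $\hat A_\ell$. By Lemma 9, the point passes level $\ell$ with probability at most

$$3^s\left(4\sqrt{m/\eta}\,\frac{(50\sqrt2)^s}{(B\|\nu\|)^s}\right)^{1/2}\le\left(\frac{4\sqrt{m/\eta}\;2^{10t}}H\right)^{1/2}\le\eta.\qquad∎$$

**Lemma 11.** *With probability at least $1-k^{-20}$, Halve returns a point within $1/2$ of $\nu_i$.*

*Proof.* By Lemmas 5 and 10, except with probability $Lk^{-97}+2tk^{-30}$, all tested points with label $i$ are accepted and every accepted point has its center within $1/4$ of $\nu_i$. By Chebyshev's inequality, at least $k^{38}/2$ tested points have label $i$, except with probability $4k^{-38}$.

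Given the labels, the views $y_0'$ are independent of all decisions. Condition on labels and decisions as above. The output is then a point within $1/4$ of $\nu_i$, plus Gaussian noise with expected squared norm at most $2pk^{-38}$. This noise exceeds $1/4$ in norm with probability at most $64k^{-37}$. The failure probabilities sum to less than $k^{-21}$. ∎

### 6.3 Proof of Theorem 4

Let $J\ge0$ be the least integer with $2^JR_\star\ge2\sqrt p+9\sqrt{\log k}$. Then $J=O(\log k)$ and $J\le k$.

In the original coordinates, split the input $x$ into one view of variance $2$ and, for each $h=1,\dots,J$, $t$ views of variance $(2^hR_\star/B)^2=4^ht$. Lemma 1 allows this because $\frac12+\sum_{h\ge1}4^{-h}<1$.

Take the first view as the initial $z$. By Gaussian concentration, with probability at least $1-k^{-20}$,

$$\|z-\mu_i\|\le\sqrt{2p}+\sqrt{80\log k}\le2^JR_\star.$$

For $h=J,\dots,1$, run Halve with $R=2^hR_\star$ and the views reserved for $h$. Replace $z$ by its output, mapped back to the original coordinates. Given the label $i$, these views are independent of all earlier rounds, so Lemma 11 applies conditionally in each round. The final $z$ is within $R_\star$ of $\mu_i$, except with probability $(J+1)k^{-20}\le k^{-18}$.

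The number of points and operations is $k^{O(L)}$. If $p\le\log k$, then $J=0$ and $O(p)$ words suffice. Otherwise the space is $O(kL+pt(J+1))=O(pk)$.

For the variant, compute one realization of $\hat Q$ per level at the start of each round, from the bottom level up. Store it as an $m\times m^2$ matrix and use it in all later calls at that level. Eval then reads no points, so the cost is $k^{O(1)}$ and the space is $O(k^3L)$.

In the analysis of the variant, define $\psi_j$ and $Q_\ell$ conditionally on the stored matrices of the lower levels. These are independent of $S_\ell$, so Lemmas 5 and 6 apply unchanged. The proof of Lemma 7 shows that every stored matrix is within $\zeta$ of its $Q_\ell$, except with probability $L\zeta\le\eta$. On that event the bound of Lemma 7 holds for every call, and the remaining proofs are the same. A round fails with probability at most $k^{-21}+\eta\le k^{-20}$. ∎

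## 7 Conclusions

Memory proportional to the size of the answer suffices to learn a spherical Gaussian mixture in one pass at separation $\Omega(\sqrt{\log k})$, with nearly the error of labeled data. The space saving comes from treating the stream as a source from which moment compressions can be recomputed.

We have not obtained a polynomial threshold $N_0$ in every regime. At the optimal separation, with $d$ below order $k^2\log\log k$, our bound contains the term $k^{O(\log\log k)}$. Whether this term can be removed with $O(dk)$ memory and polynomial time is open. We also leave open unequal variances, and an unknown variance when $d<k$.

## A Proofs from Section 4

*Proof of Lemma 2.* Let $\theta^\star$ be the true parameter and $r_i^\star$ its responsibilities. These are the posterior probabilities of the labels, so

$$\mathbb Er_i^\star=w_i,\qquad\mathbb E[r_i^\star(x-\mu_i)]=0,\qquad\mathbb E[r_i^\star\|x-\mu_i\|^2]=w_id.\tag{8}$$

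Condition on label $j$ and write $x=\mu_j+z$. For $l\ne j$, put

$$h_l=\log\frac{r_l}{r_j}=a_l-a_j-\frac\beta2\big(\|\mu_j-\hat\mu_l\|^2-\|\mu_j-\hat\mu_j\|^2\big)+\beta\langle z,\hat\mu_l-\hat\mu_j\rangle,$$

and put $h_j=0$. For close $\theta$ and $l\ne j$, the variable $h_l$ is Gaussian. Its mean is at most $4\log k-0.225C_{lj}^2\le-C_{lj}^2/5$, and its standard deviation is at most $3C_{lj}$. Since $r_l\le\min(1,e^{h_l})$, for all $q\ge1$ we have

$$\mathbb E[r_l^q\mid j]\le\Pr[h_l>-C_{lj}^2/10]+e^{-C_{lj}^2/10}\le2e^{-C_{lj}^2/1800}.\tag{9}$$

Every point of the segment from $\theta^\star$ to $\theta$ is close. Parametrize the segment by $[0,1]$ and use a dot for the derivative along it. The formula for $h_l$ shows that $\dot h_l$ is Gaussian with mean $O(C_{lj}^2e(\theta))$ and standard deviation $O(C_{lj}e(\theta))$. Its $L^6$ norm is therefore $O(C_{lj}^2e(\theta))$. Moreover,

$$\dot r_i=r_i\dot h_i-r_i\sum_{l\ne j}r_l\dot h_l.$$

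Apply Hölder's inequality and (9), and integrate along the segment. Because $C\ge c_1\sqrt{\log k}$, the exponentials absorb the factor $k$ and the powers of $C_{lj}$. We obtain

$$\mathbb E[(r_i-r_i^\star)^2\mid j]^{1/2}\le e(\theta)\exp\big(-\Omega(\max(C,C_{ij})^2)\big).\tag{10}$$

Given label $j$ and a unit vector $v$, the $L^2$ norms of $\langle v,x-\mu_i\rangle$ and $\|x-\mu_i\|^2$ are $O(1+C_{ij})$ and $O(d+C_{ij}^2)$. Parts (a) and (b) follow from (8), (10), Cauchy–Schwarz and $r_i^2\le r_i$.

For (c), note that $|\langle v,Y_i\rangle|\le|\langle v,z\rangle|+r_iC_{ij}$. The last term vanishes for $i=j$. Otherwise, by (9), its $q$-th moment is at most $2C_{ij}^qe^{-C_{ij}^2/1800}\le O(q)^{q/2}$. So both terms have sub-Gaussian norm $O(1)$, uniformly in $j$. ∎

## B Complete Details: Dimension Reduction

*Proof of Lemma 4.* If $d\le2k$, take $U=I$. Otherwise set

$$\varepsilon=10^{-4}k^{-2},\qquad K=\lceil\log_2(400k\sqrt d)\rceil,\qquad n=\lceil1200k^4dK/\varepsilon^2\rceil.$$

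We add columns to $U$ in $2k$ stages. In a stage, let $\Pi=I-UU^\top$ and draw a uniform unit vector $v$ in its range. Repeat the following $K$ times, each time with $n$ fresh points:

$$y=\frac1n\sum_x\Pi x\,\langle x,v\rangle-\hat\sigma^2v,\qquad v\leftarrow y/\|y\|.$$

Then append to $U$ the direction of the longest $y$ seen in the stage. The resource bounds are immediate.

Let $Z$ be the $d\times k$ matrix with columns $\sqrt{w_j}\,\Pi\mu_j$, and put $\Lambda=\|Z\|^2$. The value $\Lambda$ never increases, and $\Lambda\le k^{-2}$ implies the conclusion. We show that, with probability $0.98$, we cannot have $\Lambda>k^{-2}$ in all $2k$ stages.

*One iteration.* Assume $\Lambda>k^{-2}$, and let $\omega$ be a top left singular vector of $Z$. Write each point as $x=\mu_{j(x)}+z_x$. Then $y=Za+\Delta+(1-\hat\sigma^2)v$, where

$$a_j=\frac1{n\sqrt{w_j}}\sum_{x:\,j(x)=j}\langle x,v\rangle,\qquad\Delta=\frac1n\sum_x\Pi z_x\langle x,v\rangle-v.$$

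We have $\mathbb Ea=Z^\top v$ and $\mathbb E\Delta=0$. For every unit vector $b$,

$$\mathbb E\|a-Z^\top v\|^2\le\frac{k^2\Lambda+k}n\le\frac{2k^3\Lambda}n,\qquad\mathbb E\langle\Delta,b\rangle^2\le\frac{\Lambda+3}n\le\frac{2k^3\Lambda}n.$$

By Chebyshev's inequality, with probability $0.99$ every iteration with $\Lambda>k^{-2}$ satisfies

$$\|a-Z^\top v\|\le\varepsilon\sqrt{\Lambda/d},\qquad|\langle\Delta,\omega\rangle|\le\varepsilon\sqrt{\Lambda/d},\qquad\|\Delta\|\le\varepsilon\sqrt\Lambda.\tag{11}$$

A uniform unit vector in at most $d$ dimensions has $\Pr[|\langle v,\omega\rangle|\le x/\sqrt d]\le x$. So, with probability $0.99$, each such stage starts with

$$|\langle v,\omega\rangle|\ge1/(200k\sqrt d).\tag{12}$$

Assume both events. Note also that $|1-\hat\sigma^2|\le\varepsilon\sqrt\Lambda$ and $\sqrt\Lambda\le k\Lambda$.

*One stage.* As long as (12) holds, (11) gives

$$|\langle y,\omega\rangle|\ge(1-k\varepsilon)\Lambda|\langle v,\omega\rangle|-2k\varepsilon\Lambda/\sqrt d\ge\tfrac12\Lambda|\langle v,\omega\rangle|.$$

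If $\|y\|\le\Lambda/4$ in all $K$ iterations, then $|\langle v,\omega\rangle|$ doubles each time and ends above one, which is impossible. So the selected $y$ has $\|y\|>\Lambda/4$.

For that iteration, $\|y-Za\|\le2\varepsilon\sqrt\Lambda\le\Lambda/8$ and $\|a\|\le2\sqrt\Lambda$. Index the stage by $h$, and put $b_h=a/\sqrt\Lambda$. Since the direction of $y$ is projected out afterwards,

$$\|b_h\|\le2,\qquad\|Z_hb_h\|\ge\sqrt{\Lambda_h}/8,\qquad\|Z_{h'}b_h\|\le2\varepsilon\quad(h'>h).$$

*The number of stages.* We finish with the standard elliptical potential argument. Suppose $\Lambda_h>k^{-2}$ for all $h\le2k$, and define

$$g_h=\frac{Z_h^\top Z_hb_h}{\sqrt{\Lambda_h}\,\|Z_hb_h\|}.$$

Then $\|g_h\|\le1$, $\langle g_h,b_h\rangle\ge1/8$, and $|\langle g_h,b_l\rangle|\le2k\varepsilon$ for $l<h$.

Let $\lambda=8k^3\varepsilon^2$ and $\Gamma_h=\lambda I_k+\sum_{l<h}b_lb_l^\top$. We have $g_h^\top\Gamma_hg_h\le2\lambda$, so Cauchy–Schwarz gives $b_h^\top\Gamma_h^{-1}b_h\ge1/(128\lambda)$. By the matrix determinant lemma and the AM–GM inequality,

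$$\lambda^k(128\lambda)^{-2k}\le\det\Gamma_{2k+1}\le\big(\operatorname{tr}\Gamma_{2k+1}/k\big)^k\le(\lambda+8)^k.$$

This forces $128^2\lambda(\lambda+8)\ge1$, which contradicts $\lambda<10^{-7}$. ∎

## C Complete Details: Sketching and Small-Ball Bounds

*Proof of Lemma 5.* The Frobenius norm of $S_\ell$ is one, so $S_\ell$ is a contraction. Let $\Sigma=m^{3/2}S_\ell$ be the sign matrix, and put $q=100k$.

For a unit vector $v$, the $q$-th moment of $\|\Sigma v\|^2/m-1$ depends only on $2q$-wise marginals of the entries. So we may compute it for fully independent signs. In that case the variable is an average of $m$ independent centered variables of subexponential norm $O(1)$. By Bernstein's inequality, its $L^q$ norm is $O(\sqrt{q/m}+q/m)$, which is at most $1/(4e)$ for large $c_0$. By Markov's inequality, its absolute value exceeds $1/4$ with probability at most $e^{-q}$.

Take a union bound over a $1/4$-net of the unit sphere of $V$, of size at most $9^k$. The norm of a symmetric form is at most twice its largest absolute value on such a net. Hence $\|\Sigma v\|^2\ge m\|v\|^2/2$ on $V$, except with probability $9^ke^{-100k}\le k^{-97}$. ∎

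*Proof of Lemma 9.* Projecting onto the direction of $F(\delta,\dots,\delta)$ reduces the claim to scalar $F$.

Let $X$ be a real Gaussian with mean $a\ne0$ and positive variance. On $[-|a|/2,|a|/2]$ its density is at most $2/(|a|\sqrt{2\pi e})\le1/(2|a|)$, whatever the variance. Therefore

$$\mathbb E|X|^{-1/2}\le\sqrt{2/|a|}+\frac1{2|a|}\int_{-|a|/2}^{|a|/2}|x|^{-1/2}\,dx\le3|a|^{-1/2}.$$

The bound also holds when the variance is zero, and it is vacuous when $a=0$.

With all other arguments fixed, $F$ is Gaussian as a function of any one argument, and its mean is obtained by replacing that argument with $\delta$. Integrating out the arguments one at a time gives

$$\mathbb E|F(x_1,\dots,x_s)|^{-1/2}\le3^s|F(\delta,\dots,\delta)|^{-1/2}.$$

Markov's inequality completes the proof. ∎
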